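# Capacity and a coding theorem for unlabelled fitness preferential attachment trees

Claude

*Autonomous unpublished manuscript*

*Mathematics Subject Classification:* 94A24; 94A29; 05C80; 68R15.

**Abstract**

Let the $n$ vertices of a fitness preferential attachment tree arrive with a prescribed sequence of colours from an alphabet of $q\ge2$ letters, and then erase the arrival times. Suppose the attachment rule is affine in the in-degree, with a non-negative slope and a positive intercept that may depend on the colours at both ends of the new edge. We prove that the unlabelled coloured tree can reliably carry
$$\exp\Big((1+o(1))\sqrt{\log q\,\log n}\Big)$$
bits about the colour sequence, and no more. The same expression gives the minimax cost of compressing the tree without knowing the sequence. For independent, identically distributed colours, the tree retains only $O(\log^2 n)$ bits about the sequence.

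**Keywords:** Preferential attachment, random coloured tree, relative entropy, channel capacity, minimax redundancy, subsequence counts.

## 1. Introduction

This paper proves a channel coding theorem for fitness preferential attachment (P.A) trees. In these models each new vertex receives a colour and chooses a parent, with probability proportional to a function of the parent's degree and of the two colours. (Doku-Amponsah, Mettle and Narh-Ansah, 2013) treat the time-labelled coloured tree as a data source and study the number of bits needed to transmit it. We take their model, but use none of their results.

Networked datasets often record links and colours but no arrival times. Every colour is then still visible, and only their order is hidden. The links retain a trace of that order, since a parent is older than its children. We ask how large this trace is: *how many colour histories can be told apart from one unlabelled snapshot?*

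Degree laws and local limits for P.A models with types appear in (Jordan, 2013), (Antunes et al., 2026) and (Ben-Hamou et al., 2026). (Hajek and Sankagiri, 2019) study the problem opposite to ours, with known arrival times and hidden colours. (Łuczak et al., 2019) estimate the entropy of unlabelled, uncoloured P.A graphs. The arrival times of individual vertices are inferred from a snapshot in (Young et al., 2019), (Crane and Xu, 2021) and (Bäumler et al., 2026). We know of no earlier work on the number of distinguishable colour histories.

The closest coding theorems concern the noisy permutation channel, which destroys the order of its input completely. It carries a constant times $\log n$ bits; see (Makur, 2020) and (Tang and Polyanskiy, 2023). That order of magnitude is available here too, from the number of vertices of each colour. We show that the tree carries more than any power of $\log n$ and less than any power of $n$.

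More precisely, for affine rules with positive intercept, Theorem 2.1 bounds the relative entropy of all snapshot laws with respect to a single law. Theorem 2.2 treats independent colours. Theorem 3.1 shows that the logarithm of the number of bits is asymptotic to $\sqrt{\log q\,\log n}$, whichever such rule is used.

For the upper bound we use rejection sampling to express the snapshot through short random subsequences of the history. This builds on the redirection picture of (Krapivsky and Redner, 2001). We then follow the plan of (Tang and Polyanskiy, 2023): compare sampling with and without replacement, as in (Stam, 1978), and cover the resulting laws, as in (Yang and Barron, 1999). Our covering records subsequence counts on many scales at once. For exact subsequence counts see (Dudík and Schulman, 2003) and (Nilforoushan and Parvaresh, 2026), and for the related problem of representing paths concisely see (Ferrucci et al., 2026). The lower bound combines a fluid limit in the manner of (Kurtz, 1970), the series of (Chen, 1957), and a volume estimate of the kind used in (Yomdin and Comte, 2004).

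## 2. Relative entropy upper bound for unlabelled P.A trees

Let $\mathcal X$ be a finite alphabet with $q\ge2$ letters. We consider weight functions
$$f(k,a,b)=\gamma(a,b)\,k+\beta(a,b),\qquad \gamma:\mathcal X^2\to[0,\infty),\quad \beta:\mathcal X^2\to(0,\infty).\tag{1}$$
We do not require $\gamma+\beta$ to be constant. Given a *history* $x\in\mathcal X^n$, grow a tree as follows.

- Vertex $1$ is the root and has colour $x_1$.
- Vertex $t=2,\dots,n$ has colour $x_t$. It chooses its parent $v<t$ with probability proportional to $f(k_v,x_v,x_t)$, where $k_v$ is the current number of children of $v$.

The *snapshot* $S$ is the isomorphism class of the final rooted coloured tree, and $P_x$ is its law. Logarithms are natural unless a base is shown, and $H(\cdot\,\|\,\cdot)$ is relative entropy. The letter $C$ denotes constants that depend only on $q$ and $f$ and may change from line to line. Put
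$$R_n=\inf_Q\,\max_{x\in\mathcal X^n}H(P_x\,\|\,Q),$$
where $Q$ runs over probability laws on snapshots.

**Theorem 2.1.** *Suppose $f$ satisfies (1). Then, for all large $n$,*
$$R_n\le\exp\Big(\sqrt{\log q\,\log n}+C(\log\log n)^2\Big).$$

For every random history $X$, the mutual information $\mathrm{MI}(X;S)$ is at most $R_n$. For independent colours it is much smaller.

**Theorem 2.2.** *Suppose $f$ satisfies (1), and the colours $X_1,\dots,X_n$ are independent with a common law $\mu:\mathcal X\to(0,1]$. Then $\mathrm{MI}(X;S)\le C\log^2n$ for $n\ge2$.*

## 3. Coding theorem for unlabelled fitness P.A trees

An *$\varepsilon$-code* is a set $\mathcal C\subset\mathcal X^n$ together with a map $\psi$ from snapshots to $\mathcal C$ such that $P_x\{\psi(S)\ne x\}\le\varepsilon$ for every $x\in\mathcal C$. Let $M_n(\varepsilon)$ be the largest size of an $\varepsilon$-code. Our main result is the following.

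**Theorem 3.1.** *Suppose $f$ satisfies (1). Then, for every $\varepsilon\in(0,1)$,*
$$\lim_{n\to\infty}\frac{\log\log M_n(\varepsilon)}{\sqrt{\log n}}=\lim_{n\to\infty}\frac{\log R_n}{\sqrt{\log n}}=\sqrt{\log q}.$$

Thus, by choosing the colours of the arriving vertices, one can write
$$\exp\Big((1+o(1))\sqrt{\log q\,\log n}\Big)\ \text{ bits}$$
into the unlabelled tree. The statement about $R_n$ concerns compression. Up to one bit, $R_n/\log 2$ is the least worst-case excess of expected length over the entropy of $P_x$, for a prefix code that does not know $x$.

Our decoder only counts coloured directed paths with $O(\sqrt{\log n})$ vertices. The code comes from an existence argument, and we make no claim about efficient encoding or decoding. Some condition on $\beta$ is needed: if $\beta\equiv0$ and we start from one edge, the tree is a star and carries $O(\log n)$ bits.

## 4. Proofs of the theorems

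For a word $y$ and a set $T$ of positions, $y_T$ is the word read along $T$ in increasing order. We write $\binom yw$ for the number of sets $T$ with $y_T=w$. For an interval $I$, the letters $m$ and $L$ are defined by $I=\{m+1,\dots,m+L\}$.

### *4.1 The snapshot as a function of random subsequences*

**Lemma 4.1.** *There is $A\ge1$, depending only on $f$, with the following property. Partition $\{2,\dots,n\}$ into intervals $I$ with $L\le m$. Then there are random pairs $(\Xi_I,\mathcal T_I)$, independent for different $I$ and with laws not depending on $x$, such that:*

*(i) $\Xi_I$ determines positive integers $k_1\ge k_2\ge\cdots$ with sum $L$. Given $\Xi_I$, the sequence $\mathcal T_I=(T_1,T_2,\dots)$ is a uniform ordered partition of $I$ with $|T_i|=k_i$.*

*(ii) The expected number $\nu_k$ of parts of size $k$ is at most $L(AL/m)^{k-1}$.*

*(iii) There is a map, not depending on $x$, that sends $x_1$, all the $\Xi_I$ and all the words $x_{T_i}$ to a snapshot with law $P_x$.*

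**Proof.** Let $\Gamma$ be the largest value of $\beta$ and $\gamma$, and let $\beta_*=\min\beta$. Each $t\in I$ draws independent *tickets* $(v,j,u)$, uniform on $\{1,\dots,m+L\}\times\{0,1\}\times[0,\Gamma]$. It stops after its first ticket with $v\le m$, $j=0$ and $u\le\beta_*$. A ticket has this stopping property with probability at least $p_0=\beta_*/(4\Gamma)$.

Join $t$ to every $v\in I$ that appears on its tickets. Let $T_1,T_2,\dots$ be the components of this graph on $I$, in order of decreasing size, with ties broken uniformly. List $T_1$ in increasing order, then $T_2$, and so on, and give the listed vertices the *names* $m+1,\dots,m+L$. The root has name $1$.

A ticket with $v\in I$ *points at* the vertex $v$. A ticket with $v\le m$ points at the vertex whose name is $v$. Let $\Xi_I$ record the sizes $k_i$ and, for each name in $I$, the tickets of the vertex of that name, with each $v\in I$ replaced by its name.

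(i) Take two ordered partitions of $I$ with the same sizes. Some permutation of $I$ maps one to the other and is increasing on each part. Applied to the owners and entries of the tickets, it preserves the law of the construction. It also maps outcomes with the first partition to outcomes with the second, without changing $\Xi_I$. So the two partitions are equally likely given $\Xi_I$.

(ii) Fix $i$ vertices of $I$. The probability that $t$ draws one of them before stopping is at most $i/(p_0m)$. Hence it draws all of them with probability at most $i!/(p_0m)^i$.

If the component of a given vertex has at least $k\ge2$ elements, it contains a tree on $k$ vertices through that vertex, each of whose edges can be oriented along a ticket. There are at most $L^{k-1}/(k-1)!$ vertex sets, and each tree has $2^{k-1}$ orientations. On a given vertex set there are $(k-2)!/\prod_v(d_v-1)!$ trees with degrees $(d_v)$. There are at most $4^{k-1}$ degree sequences, and each has $\prod_v d_v\le2^{k-2}$. So the sum of $\prod_v d_v!$ over all trees is at most $(k-2)!\,8^{k-1}$. As different vertices draw independently, the component has at least $k$ elements with probability at most $(16L/(p_0m))^{k-1}$. Take $A=16/p_0$.

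(iii) Build the tree in time order. A ticket of $t$ that points at $v'$ *succeeds* if $v'<t$ and one of the following holds:

- $j=0$ and $u\le\beta(x_{v'},x_t)$. The ticket then selects $v'$.
- $j=1$, the vertex $v'$ has a parent $v''$, and $u\le\gamma(x_{v''},x_t)$. The ticket then selects $v''$.

The parent of $t$ is the vertex selected by its first successful ticket. There is one, because the stopping ticket always succeeds. Given the past, a fresh ticket selects a vertex $v<t$ with probability $f(k_v,x_v,x_t)/(2\Gamma(m+L))$. So the tree has the required law.

A ticket of $t$ points either into an earlier interval, at the root, or into the component of $t$. In each case $v'<t$ holds exactly when the names are in that order. The words $x_{T_i}$ give the colour of every name. The construction can therefore be carried out with names alone, and it produces an isomorphic tree. ∎

Put $\delta=1/(8Aq^2)$. Call an interval in $\{2,\dots,n\}$ *admissible* if $L=1$ or $L\le\delta m$. For an admissible interval, (ii) gives
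$$\sum_k\nu_k\,k^2q^{2k}\le CL,\qquad \sum_{k>\log n}\nu_k\,q^k\le C.\tag{2}$$
Taking $L=\max(1,\lfloor\delta m\rfloor)$ repeatedly and truncating at $n$, we cut $\{2,\dots,n\}$ into at most $C\log n$ admissible intervals. We call these the *basic blocks*.

### *4.2 Sampling without replacement, and proof of Theorem 2.2*

Write $\chi^2(p\,\|\,\pi)=\sum_wp(w)^2/\pi(w)-1$, so that $H(p\,\|\,\pi)\le\chi^2(p\,\|\,\pi)$.

**Lemma 4.2.** *Let $y\in\mathcal X^L$, and put $p_k(w)=\binom yw/\binom Lk$ for $w\in\mathcal X^k$. Let $\pi_k$ be laws on $\mathcal X^k$ with $p_k\le q^k\pi_k$. Let $(T_i)$ be a uniform ordered partition of the positions with sizes $k_1\ge k_2\ge\cdots$. Then*
$$H\Big(\mathrm{law}\big((y_{T_i})_i\big)\,\Big\|\,\bigotimes_i\pi_{k_i}\Big)\le\sum_i\chi^2(p_{k_i}\,\|\,\pi_{k_i})+\frac{1+\log L}{L}\sum_ik_i^2q^{2k_i}.\tag{3}$$
*If instead $y$ has law $\mu^{\otimes L}$ and $\pi_k=\mu^{\otimes k}$, then the average over $y$ of the left side is at most the last term of (3).*

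**Proof.** Let $V_i=T_i\cup T_{i+1}\cup\cdots$ and $\ell_i=|V_i|$. Given $T_1,\dots,T_{i-1}$, the word $y_{T_i}$ has the law $p^{V_i}$ of the word read on a uniform $k_i$-subset of $V_i$. By the chain rule and convexity, the left side of (3) is at most $\sum_i\mathbb E\,\chi^2(p^{V_i}\,\|\,\pi_{k_i})$.

Drop the index $i$. The set $V$ is a uniform $\ell$-subset of the positions. Given $V$, take independent uniform $k$-subsets $T,T'$ of it, so that $\mathbb E\,p^V(w)^2=\mathbb P\{y_T=y_{T'}=w\}$. Given $V$ and $T$, the set $T'$ meets $T$ with probability at most $k^2/\ell$. Each particular disjoint pair occurs with probability
$$\frac{\binom{\ell-k}k}{\binom\ell k}\cdot\frac1{\binom Lk\binom{L-k}k}\le\binom Lk^{-2}.$$
Therefore
$$\mathbb E\,p^V(w)^2\le p_k(w)^2+\frac{k^2}\ell\,p_k(w).\tag{4}$$
So the $i$th term is at most $\chi^2(p_{k_i}\,\|\,\pi_{k_i})+k_i^2q^{2k_i}/\ell_i$. For independent letters, averaging over $y$ gives (4) with $\mu^{\otimes k}$ in place of $p_k$, because disjoint sets carry independent words. The $\chi^2$ term then vanishes.

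Finally, list the positions part by part, and let $k(j)$ be the size of the part containing the $j$th entry. Then
$$\sum_i\frac{k_i^2q^{2k_i}}{\ell_i}\le\sum_{j=1}^L\frac{k(j)q^{2k(j)}}{L-j+1}\le\frac{1+\log L}L\sum_ik_i^2q^{2k_i}.$$
The last step is Chebyshev's sum inequality, which applies because $k(j)$ is non-increasing. ∎

**Proof of Theorem 2.2.** Apply Lemma 4.1 to the basic blocks. By (iii), $\mathrm{MI}(X;S)$ is at most the information about $X$ in $X_1$, the $\Xi_I$ and the words. This is at most $\log q$ plus the sum, over the blocks, of the expected left side of (3) with $\pi_k=\mu^{\otimes k}$. By Lemma 4.2 and (2), each of the at most $C\log n$ blocks contributes at most $C\log n$. ∎

### *4.3 Two lemmas on subsequence counts*

From now on $n$ is large. To bound the $\chi^2$ terms in (3) we need lower bounds on subsequence counts, and upper bounds on their differences. We write $L_a$ for the number of letters $a$ in the word under consideration.

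**Lemma 4.3.** *For each history $x$, the set $\{2,\dots,n\}$ can be cut into at most $\exp(C(\log\log n)^2)$ admissible intervals, such that each interval $I$ with $L>1$ satisfies*
$$\binom{x_I}{w}\ge\prod_{i=1}^{|w|}\frac{L_{w_i}^2}{m}\qquad\text{whenever }|w|\le\log n.\tag{5}$$

**Proof.** Work inside a basic block of length greater than one, starting at $m_0+1$. All its subintervals are admissible. For a subinterval $I$, let $\rho_a(I)$ be its number of letters $a$, divided by $m_0$. Then $\rho_a(I)\le1/2$. Call an interval $I'\subset I$ *ample* if $\rho_a(I')\ge\rho_a(I)^2$ for all $a$.

Cut shortest ample initial segments off $I$ for as long as possible. If this gives at least $\log n$ segments, keep $I$. Choosing the $i$th letter of $w$ in the $i$th segment proves (5), since $m\ge m_0$.

Otherwise, $I$ consists of fewer than $\log n$ single points, namely the last points of the segments, and at most $1+\log n$ intervals that are not ample. Keep the points, and repeat the procedure in each of these intervals that is not empty.

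Each step of this recursion takes some positive $\rho_a$ below its square, and increases none. A positive $\rho_a$ is at least $1/n$. Starting from the whole block, the depth is therefore at most $q(1+\log_2\log_2n)$. Each step creates at most $1+2\log n$ pieces, and there are at most $C\log n$ blocks. ∎

Set
$$K=\big\lceil\sqrt{\log_qn}+(\log\log n)^2\big\rceil,$$
and let $\Lambda=2^h$ be the power of two in $[K\log K,\,2K\log K)$.

**Lemma 4.4.** *The words of length at most $n$ can be divided into at most $\exp(q^K\log^3n)$ classes, such that any two words $y,\tilde y$ of one class have the same letter counts $L_a$ and satisfy*
$$\Big|\binom yw-\binom{\tilde y}w\Big|\le n^{-1/2}\Lambda^{-|w|}\prod_{i=1}^{|w|}L_{w_i}\qquad\text{for all words }w.\tag{6}$$

**Proof.** Discard the letters that do not occur in $y$, and give each occurrence of $a$ the weight $1/L_a$. The total weight is at most $q$.

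Split a non-empty word as $z=z'cz''$, where the *middle letter* $c$ is the first at which the cumulative weight exceeds half the weight of $z$. Both $z'$ and $z''$ have at most half that weight. An empty word splits into two empty words, with no middle letter. Starting from $y$, split down to depth $J=\lfloor K\log_2q\rfloor$. At depth $j$ there are $2^j$ pieces, each of weight at most $q2^{-j}$.

Put $k_j=1+\lfloor K-j\log_q2\rfloor$, which is at least $1$ for $j\le J$. The class of $y$ records all middle letters. It also records $\binom zw$ for every piece $z$ of depth $j\le J$ and every $w$ with $|w|\le k_j$. These are at most $q^K$ letters and at most $2(J+1)q^{K+1}$ integers, each bounded by $n^{K+1}$. As $K^2\le C\log n$, the number of classes is as stated.

In the algebra of non-commuting polynomials in the letters, put
$$\Pi(z)=\prod_t(1+z_t)=\sum_w\binom zw\,w,\qquad \Big\|\sum_wc_ww\Big\|_\tau=\sum_w\frac{|c_w|\,\tau^{|w|}}{\prod_iL_{w_i}}.$$
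These norms are submultiplicative, and $\|\Pi(z)\|_\tau\le\exp(\tau\cdot\text{weight of }z)$.

Take $y,\tilde y$ in one class. Their corresponding pieces have the same letter counts, hence the same weights. Let $\epsilon_j$ be the largest value of $\|\Pi(z)-\Pi(\tilde z)\|_{2^j}$ over corresponding pieces of depth $j$. Then $\epsilon_J\le2e^q$. For $j<J$, the difference contains only words longer than $k_j$, so
$$\|\Pi(z)-\Pi(\tilde z)\|_{2^j}\le2^{-k_j}\|\Pi(z)-\Pi(\tilde z)\|_{2^{j+1}}\le2^{-k_j}\cdot2e^{2q}\,\epsilon_{j+1}.$$
For the second inequality, write $\Pi(z)=\Pi(z')(1+c)\Pi(z'')$ and replace the two outer factors one at a time.

Now replace the $\Lambda$ pieces of depth $h$ one at a time. This gives
$$\|\Pi(y)-\Pi(\tilde y)\|_\Lambda\le\Lambda e^{q\Lambda}\epsilon_h\le\Lambda e^{q\Lambda}(2e^{2q})^{J+1}\,2^{-\sum_{h\le j<J}k_j}\le q^{-K^2/2}e^{CK\log K}.$$
Here we used $\sum_{j=0}^Jk_j\ge\frac12K^2\log_2q$ and $k_j\le K+1$. Finally, $K^2\ge\log_qn+K(\log\log n)^2$ and $\log K\le\log\log n$. So the right side is at most $n^{-1/2}$, which implies (6). ∎

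### *4.4 Proof of Theorem 2.1 by mixing*

The *type* of a history $x$ consists of $x_1$, the partition from Lemma 4.3, and the class of $x_I$ for each of its intervals. By Lemmas 4.3 and 4.4,
$$\log(\text{number of types})\le q^K\exp\big(C(\log\log n)^2\big).\tag{7}$$

Fix a type, one of its intervals $I$, and $k\le L$. For $w\in\mathcal X^k$, let $p_k^*(w)$ be the maximum of $\binom{x_I}w/\binom Lk$ over histories of this type. Following (Shtarkov, 1987), put
$$\pi_k=p_k^*/\zeta,\qquad \zeta=\sum_wp_k^*(w)\in[1,q^k].$$
Let $x$ be of this type, and let $p_k$ be as in Lemma 4.2 with $y=x_I$. Then $p_k\le q^k\pi_k$, and hence $\chi^2(p_k\,\|\,\pi_k)\le q^k$. With $\Delta=p_k^*-p_k$, and summing over the support of $p_k^*$, we also have
$$1+\chi^2(p_k\,\|\,\pi_k)=\zeta(2-\zeta)+\zeta\sum_w\frac{\Delta(w)^2}{p_k^*(w)}\le1+q^k\sum_w\frac{\Delta(w)^2}{p_k^*(w)}.$$

If $L=1$, then $\Delta=0$. If $L>1$ and $k\le\log n$, then (5), (6) and $\binom Lk\ge(L/k)^k$ give
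$$\frac{\Delta(w)^2}{p_k^*(w)}\le\frac{m^k}{n\Lambda^{2k}\binom Lk}\le\frac1n\Big(\frac{km}{\Lambda^2L}\Big)^k.$$
By Lemma 4.1, $\nu_k\le n(AL/m)^k$. Since $\Lambda^2/\log n\to\infty$, it follows that
$$\nu_k\,\chi^2(p_k\,\|\,\pi_k)\le\big(Aq^2k/\Lambda^2\big)^k\le2^{-k}\qquad\text{for }k\le\log n.$$
Together with (2), this shows that the right side of (3) has expectation at most $C\log n$.

Define a law $Q_{\rm type}$ on snapshots as follows. Sample the $\Xi_I$ for the partition of this type. Sample the words independently from the laws $\pi_{k_i}$ of their intervals. Then apply the map in Lemma 4.1(iii). By data processing and the independence of the intervals, every history $x$ of this type satisfies
$$H(P_x\,\|\,Q_{\rm type})\le C\log n\cdot\exp\big(C(\log\log n)^2\big).$$

Let $Q$ be the uniform mixture of the $Q_{\rm type}$ over all types. Replacing $Q_{\rm type}$ by $Q$ increases the relative entropy by at most the quantity (7). The definition of $K$ now gives the theorem. ∎

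### *4.5 A schedule with a large Jacobian*

A *schedule* is a list of pieces with colours $b_1,\dots,b_N$ and durations $s=(s_1,\dots,s_N)\in[0,\infty)^N$. Write $|s|=\sum_i|s_i|$. The *signature* of the schedule is the non-commutative formal series
$$\sigma(s)=e^{s_1b_1}\cdots e^{s_Nb_N}=\sum_w\sigma_w(s)\,w.$$
Each $\sigma_w$ is a homogeneous polynomial of degree $|w|$, and $0\le\sigma_w(s)\le|s|^{|w|}$.

Order $\mathcal X$ and call its largest letter $o$. Let $\mathcal W_d$ be the set of *Lyndon words* of length $d$, that is, words strictly smaller than all their non-trivial rotations. Put $D=|\mathcal W_d|$. For large $d$ we have $q^d/(2d)\le D\le q^d$, and no word of $\mathcal W_d$ begins with $o$.

For a word $u$, put $\mathrm{ad}(u)Y=[u_1,[u_2,\dots,[u_{|u|},Y]\dots]]$, and extend $\mathrm{ad}$ linearly to series. We use two facts from (Reutenauer, 1993, Chapter 0 and Theorem 5.1).

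- The polynomials $\mathrm{ad}(u)a$, with $u\in\mathcal X^{d-1}$ and $a\in\mathcal X$, span the homogeneous Lie polynomials of degree $d$.
- For each $w\in\mathcal W_d$, one such Lie polynomial equals $w$ plus a combination of lexicographically larger words.

Consequently,
$$\text{the integer matrix }\big(\text{coefficient of }w\text{ in }\mathrm{ad}(u)a\big)_{w\in\mathcal W_d,\ (u,a)}\text{ has rank }D.\tag{8}$$

Fix an integer $r\ge1$. Constants $C_r$ may also depend on $r$.

**Lemma 4.5.** *For each large $d\equiv1\pmod r$ there is a schedule with $N\le e^{C_rd}$ pieces and durations $s^0$, where $|s^0|\le1$, such that the matrix $(\partial_i\sigma_w(s^0))_{w\in\mathcal W_d,\,i\le N}$ has a $D\times D$ minor of absolute value at least*
$$\big(\eta_d\,e^{-C_rd}\big)^D,\qquad\text{where}\quad\eta_d=\exp\Big(-\frac{d^2}2\Big(\log q+\frac{\log4}r\Big)\Big).$$

**Proof.** *Step 1: connecting schedules.* Let $\mathcal A$ be the algebra of series modulo words longer than $r$. Its dimension $\kappa$ is at most $2q^r$. Let $\mathcal E$ be the finite set of schedules with at most $r$ pieces, each of duration $1/r$, including the empty schedule. Their signatures span $\mathcal A$, because
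$$(e^{b_1/r}-1)\cdots(e^{b_j/r}-1)=r^{-j}b_1\cdots b_j+\text{longer words}.$$

Let $g\in\mathcal A$ have constant term $1$ and coefficients in $[0,1]$. Elements with constant term $1$ are invertible. So we can choose $E_1,\dots,E_\kappa\in\mathcal E$, one after another, such that
$$G_1=\sigma(E_1),\qquad G_l=G_{l-1}\,g\,\sigma(E_l)\quad(2\le l\le\kappa)$$
form a basis of $\mathcal A$. The maximum of $|\det(G_1,\dots,G_\kappa)|$ over the choices is a continuous positive function of $g$ on a compact set, so it is bounded below. By Cramer's rule, for a maximising choice, every word of length $r$ equals $\sum_lc'_lG_l$ in $\mathcal A$ with $\sum_l|c'_l|\le C_r$.

*Step 2: recursion.* Let $U_0$ have one piece of each colour, all of duration zero. Given $U_j$ of total duration at most $1$, apply Step 1 to $g=\sigma(U_j)$, and form the concatenation
$$U'=E_1U_jE_2U_j\cdots E_\kappa U_j.$$
Obtain $U_{j+1}$ from $U'$ by dividing all durations by $2\kappa$. Its total duration is again at most $1$. If $U_j$ has $N_j$ pieces, then $N_{j+1}\le\kappa(N_j+r)$.

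For piece $i$ of a schedule, put
$$\xi_i=(\partial_i\sigma)\sigma^{-1}=\sigma_{<i}\,b_i\,\sigma_{<i}^{-1},$$
where $\sigma_{<i}$ is the signature of the preceding pieces. We claim that for all $u\in\mathcal X^{jr}$ and $a\in\mathcal X$ there are real $c_i$ with
$$\sum_ic_i\,\xi_i(U_j)=\mathrm{ad}(u)a+\text{longer words},\qquad\sum_i|c_i|\le B_j:=C_r^{\,j}(2\kappa)^{rj(j+1)/2}.\tag{9}$$
This is clear for $j=0$. Assume it for $j$, and let $u'\in\mathcal X^r$.

The signature of the part of $U'$ before the $l$th copy of $U_j$ reduces to $G_l$ in $\mathcal A$, and we denote it by $G_l$ too. Piece $i$ of that copy has $\xi=G_l\,\xi_i(U_j)\,G_l^{-1}$. This equals $\mathrm{ad}(G_l)\xi_i(U_j)$, since $e^{sb}Ye^{-sb}=\mathrm{ad}(e^{sb})Y$ and $\mathrm{ad}$ is multiplicative. With the coefficients $c'_l$ of Step 1 for the word $u'$,
$$\sum_{l,i}c'_lc_i\,\mathrm{ad}(G_l)\xi_i(U_j)=\mathrm{ad}\Big(\sum_lc'_lG_l\Big)\sum_ic_i\,\xi_i(U_j)=\mathrm{ad}(u'u)a+\text{longer words}.$$
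Passing from $U'$ to $U_{j+1}$ divides the degree $k$ part of each $\xi$ by $(2\kappa)^{k-1}$. Multiplying the coefficients by $(2\kappa)^{(j+1)r}$ proves (9) for $j+1$.

*Step 3: the minor.* Take the schedule $U_j$ with $d=jr+1$. It has at most $e^{C_rd}$ pieces. Since $2\kappa\le4q^r$, we have $B_j\le\eta_d^{-1}e^{C_rd}$.

Multiplying (9) on the right by $\sigma$ does not change its part of degree $d$. So every column of the matrix in (8) is a combination of the columns of $(\partial_i\sigma_w(s^0))$, with coefficients of total absolute value at most $B_j$. Some $D$ columns in (8) have a non-zero integer determinant. Expanding this determinant by multilinearity shows that some minor of $(\partial_i\sigma_w(s^0))$ is at least $B_j^{-D}$ in absolute value. ∎

### *4.6 Dynamics of the coloured path counts*

For a non-empty word $w$, let $Y_w$ be the number of downward paths in the tree whose colours spell $w$. This is a function of the snapshot. A path is determined by its length and its last vertex, so each arrival increases $Y_w$ by at most one. We follow the coordinates $w$ with $|w|\le d$ that have length at most two or do not begin with $o$. The norm $\|\cdot\|$ is the maximum norm.

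If $w$ ends in $a$, put
$$g_b(w,z)=\beta(a,b)z_w+\gamma(a,b)\sum_{c\in\mathcal X}z_{wc}.$$
Then $g_b(w,Y)$ is the total weight that a newcomer of colour $b$ gives to the last vertices of the paths counted by $Y_w$. Its arrival therefore changes $Y$ by $F_b(Y)$ in conditional mean, where
$$F_b(z)_b=1,\qquad F_b(z)_{wb}=\frac{g_b(w,z)}{\sum_{a\in\mathcal X}g_b(a,z)},$$
and the coordinates not ending in $b$ are zero. These formulas involve only the coordinates that we follow. They are unchanged when $z$ is multiplied by a positive number.

Let $z^0$ have $z^0_o=z^0_{oo}=1$ and all other coordinates zero. At $z^0$ the denominator is $f(1,o,b)>0$. Hence the $F_b$ are holomorphic, bounded by $C$ and $C$-Lipschitz on a complex ball around $z^0$. Neither $C$ nor the radius depends on $d$.

Fix the colours $b_1,\dots,b_N$ of Lemma 4.5. Let $\Phi(s)$ be the point reached from $z^0$ by following $\dot z=s_iF_{b_i}(z)$ for unit time, for $i=1,\dots,N$ in turn. There is $\lambda_1>0$, depending only on $q$ and $f$, such that $\Phi$ is holomorphic with $\|\Phi\|\le2$ on a neighbourhood of $\{s\in\mathbb C^N:|s|\le\lambda_1\}$. By Cauchy's estimates, $\Phi$ is $C$-Lipschitz on $\{|s|\le\lambda_1/2\}$, and its homogeneous part of degree $k$ satisfies
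$$\|\Phi^{(k)}(s)\|\le2(|s|/\lambda_1)^k.\tag{10}$$

If $w$ does not begin with $o$, then as $s\to0$,
$$\Phi_w(s)=\alpha_w\sigma_w(s)+O(|s|^{|w|+1}),\qquad\alpha_w=\prod_{i=2}^{|w|}\frac{\beta(w_{i-1},w_i)}{f(1,o,w_i)}\ge e^{-Cd}.\tag{11}$$
To prove this, take $s\ge0$, run piece $i$ at unit speed for time $s_i$, and use induction on $|w|$ along the whole trajectory. For a letter $a\neq o$ we have $z_a=\sigma_a$ exactly. Suppose (11) holds for $w$, with $|w|<d$ and last letter $a$. The sum $\sum_c|z_{wc}|$ starts at zero and grows at rate at most $C(|z_w|+\sum_c|z_{wc}|)$, so it is $O(|s|^{|w|+1})$. During pieces of colour $b$, therefore, $z_{wb}$ grows at rate
$$\frac{\beta(a,b)}{f(1,o,b)}\,\alpha_w\sigma_w+O(|s|^{|w|+1}),$$
while $\sigma_{wb}$ grows at rate $\sigma_w$. Both are constant during the other pieces. This proves (11) for $wb$.

**Lemma 4.6.** *Put $\lambda=e^{-\sqrt d}$. For each large $d\equiv1\pmod r$ there are $2^D$ vectors $s\in[0,\infty)^N$ with $|s|\le2\lambda$, whose images $\Phi(s)$ are at pairwise distance at least*
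$$\exp\Big(-\frac{d^2}2\Big(\log q+\frac3{2r}\Big)\Big).$$

**Proof.** We use two bounds for a real polynomial $p$ of degree at most $\ell$:
$$|p(0)|\le(\ell+1)^2\int_0^1|p|,\qquad|\text{each coefficient of }p|\le32^\ell\max_{[0,1]}|p|.\tag{12}$$
Both follow from the expansion $p=\sum_{j\le\ell}(2j+1)\big(\int_0^1pP_j\big)P_j$ in shifted Legendre polynomials, since $|P_j|\le1$ on $[0,1]$ and the coefficients of $P_j$ are at most $8^j$ in absolute value.

Let $\Psi$ be the Taylor polynomial of $(\Phi_w)_{w\in\mathcal W_d}$ of degree $k=\lceil d^{7/4}\rceil$. By (10), the error of this approximation on $\{|s|\le2\lambda\}$ is at most $\exp(-d^{9/4}/2)$.

The minor in Lemma 4.5 selects $D$ of the variables $s_i$. Let $\mathrm{Jac}(s)$ be the Jacobian determinant of $\Psi$ in these variables. It is a polynomial of degree at most $Dk$. By (11), the coefficient of $t^{D(d-1)}$ in $t\mapsto\mathrm{Jac}(t\lambda s^0)$ is that minor multiplied by $\lambda^{D(d-1)}\prod_w\alpha_w$. The second bound in (12) gives a point $s^1=t\lambda s^0$, with $0\le t\le1$, at which
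$$|\mathrm{Jac}(s^1)|\ge\big(\eta_d\,e^{-C_rd^{7/4}}\big)^D.$$

Let $\mathcal Q$ be the $D$-dimensional cube obtained by increasing each selected coordinate of $s^1$ by an amount in $[0,\lambda/D]$. Its points are non-negative and satisfy $|s|\le2\lambda$. Applying the first bound in (12) to one variable at a time, we get
$$\int_{\mathcal Q}|\mathrm{Jac}|\ge\Big(\frac{\lambda}{D(Dk+1)^2}\Big)^D|\mathrm{Jac}(s^1)|.$$
By Bézout's theorem, each point of $\mathbb R^D$ has at most $k^D$ preimages under $\Psi$ in $\mathcal Q$ at which $\mathrm{Jac}\ne0$. The area formula then gives
$$\mathrm{vol}\,\Psi(\mathcal Q)\ge k^{-D}\int_{\mathcal Q}|\mathrm{Jac}|\ge\epsilon^D,\qquad\text{where }\epsilon=\eta_d\,e^{-C_rd^{7/4}}.$$

Take a maximal $\epsilon/4$-separated subset of $\Psi(\mathcal Q)$. The cubes of side $\epsilon/2$ centred at its points cover $\Psi(\mathcal Q)$, so it has at least $2^D$ points. Choose one preimage of each. Their images under $\Phi$ are separated by at least $\epsilon/4-2\exp(-d^{9/4}/2)$. Since $\log4<3/2$, this exceeds the stated bound for large $d$. ∎

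### *4.7 Proof of Theorem 3.1*

Let $X$ be uniform on a largest $\varepsilon$-code. By Fano's inequality,
$$(1-\varepsilon)\log M_n(\varepsilon)\le\mathrm{MI}(X;S)+\log2\le R_n+\log2.\tag{13}$$
In view of (13) and Theorem 2.1, only the lower bound on $M_n(\varepsilon)$ remains to be proved.

Fix $r$. Let $d$ be the largest integer with $d\equiv1\pmod r$ and $d^2(\log q+2/r)\le\log n$. Then $N$ and $q^d$ are $n^{o(1)}$. The points $\Phi(s)$ of Lemma 4.6 are separated by at least $n^{-1/2+\theta}$, where $\theta>0$ depends only on $q$ and $r$.

*The code.* For some $\tau\in(0,1]$, at least $2^D/n$ of the vectors $s$ have $|s|\in[\tau-1/n,\tau]$. Keep these vectors, and put $m=\lfloor n/(1+\tau)\rfloor\ge n/3$. To each of them assign the word consisting of $m$ letters $o$, followed by $\lfloor ms_i\rfloor$ letters $b_i$ for $i=1,\dots,N$. Its length $n'$ lies between $n-N-3$ and $n$. Append letters $o$ to obtain a history $x(s)$ of length $n$.

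*Concentration.* Grow the tree with history $x=x(s)$. For $t\ge m$, let $Z_t$ be the vector $Y/m$ at time $t$. Then $\|Z_m-z^0\|=1/m$. For $t\le n'$, the vector $Z_t$ stays within $2\lambda+1/m$ of $z^0$, hence in the ball where the $F_b$ are bounded and Lipschitz. Moreover,
$$Z_t=Z_m+\frac1m\sum_{j=m}^{t-1}F_{x_{j+1}}(Z_j)+W_t,$$
where $W$ is a martingale whose increments are at most $1/m$ in each coordinate. By the maximal Azuma–Hoeffding inequality and a union bound over at most $2q^d$ coordinates,
$$\mathbb P\Big\{\max_{m\le t\le n'}\|W_t\|>n^{-1/2}\log n\Big\}\le4q^d\exp\big(-\tfrac1{18}\log^2n\big)\longrightarrow0.$$

The flow with durations $s'_i=\lfloor ms_i\rfloor/m$, observed at multiples of $1/m$, satisfies the same recursion without $W$, up to an error $C/m^2$ per step. Outside the event above, Gronwall's inequality gives $\|Z_{n'}-\Phi(s')\|\le Cn^{-1/2}\log n$. Also $\|\Phi(s')-\Phi(s)\|\le CN/m$ and $\|Z_n-Z_{n'}\|\le(N+3)/m$. Hence
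$$\|Z_n-\Phi(s)\|\le Cn^{-1/2}\log n$$
with probability tending to one, uniformly over the retained vectors $s$.

*Decoding.* Compute $Z_n$ from the snapshot, and output $x(s)$ for the retained $s$ whose image $\Phi(s)$ is nearest. By the separation, the maximal probability of choosing the wrong $s$ tends to zero. In particular, the histories $x(s)$ are distinct. So $M_n(\varepsilon)\ge2^D/n$ for large $n$. Since $D\ge q^d/(2d)$,
$$\liminf_{n\to\infty}\frac{\log\log M_n(\varepsilon)}{\sqrt{\log n}}\ge\frac{\log q}{\sqrt{\log q+2/r}}.$$
Letting $r\to\infty$ completes the proof. ∎
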